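\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Capacity of Entailment Cones:\\ Half of a Hierarchy, Whatever the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entailment cones are a standard way to embed directed acyclic graphs so that transitivity follows from the geometry. We determine how much of a hierarchy they can be guaranteed to capture when the dimension is unrestricted. The answer is exactly one half. Every hierarchy has a cone embedding with precision $1$ and recall at least $1/2$. We prove that on some hierarchies with $N$ nodes, depth three and bounded degree, recall $1/2+\varepsilon$ forces precision $O_\varepsilon(1/N)$, in every dimension and for every transitive choice of apertures. The worst-case F1 score is therefore $2/3$, although order embeddings represent the same hierarchies exactly in bounded dimension. The bound also holds for Euclidean cones, balls, light cones and products of these models. It rests on a dimension reduction theorem for relations that are both transitive and rotation invariant.
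\end{abstract}

\section{Introduction}

Taxonomies, ontologies and dependency graphs are partial orders, and a natural way to learn them is to place their nodes in a space that carries a partial order of its own. Every chain of learned edges then implies its conclusion without further training. Order embeddings \citep{vendrov} do this with translates of an orthant. Building on Poincar\'e embeddings \citep{nickel}, \citet{ganea} replaced the orthants by round, nested cones in hyperbolic space. Their aim was a model that applies to arbitrary directed acyclic graphs (DAGs) and whose capacity grows much faster with the dimension than that of orthants. Disk embeddings \citep{suzuki}, shadow cones \citep{yu} and products of hyperbolic cones \citep{phyclip} continue this line of work.

It is known that exact representation is not always possible. \citet{suzuki} identified the cone order with inclusion of spherical caps, which ties it to the \emph{sphere orders} of \citet{bw}, defined by inclusion of Euclidean balls. \citet{fft} proved by Ramsey theory that some finite poset is not a sphere order in any dimension. Recently \citet{meyer} gave the first explicit example, the Boolean lattice on six atoms, with a proof that already works on its three middle layers.

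These theorems show that some pair must be misclassified. Embeddings, however, are judged by precision and recall, and a small error rate would be harmless. Counting arguments give lower bounds on the dimension of containment orders \citep{as} and of reachability embeddings \citep{gokhale}, and too small a dimension can destroy the accuracy of triplet embeddings \citep{acl}. Such bounds say nothing once the dimension is large. It thus remained possible that cones of high enough dimension represent every hierarchy almost perfectly.

We show that they do not, and we find the exact limit. We prove the following.
\begin{itemize}
\item \textbf{A sharp threshold at recall $1/2$} (Theorem~\ref{thm:main}). Half of the relations of any hierarchy can be represented with no false positive. This follows from a theorem of \citet{ls}. Our main result is the converse: on some hierarchies with $O(N)$ relations, any embedding that captures a fraction $1/2+\varepsilon$ of them asserts $\Omega(N^2)$ false ones. Precision still tends to zero for products of $N^{1/6-\varepsilon}$ cone models, each of unrestricted dimension.
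\item \textbf{Consequences for learning} (Theorems~\ref{thm:basic} and~\ref{thm:link}). For the edges of the transitive reduction, the threshold is exactly $1/4$. On some hierarchies, every embedding that fits all these edges scores almost the same as the constant classifier in the link prediction task of \citet{ganea}.
\item \textbf{A dimension reduction theorem} (Theorem~\ref{thm:sketch}). Any transitive, rotation invariant embedding has a sketch of bounded dimension that retains almost all of its relations, and almost every two-step inference made by the sketch holds in the embedding.
\end{itemize}
We also show that the obstruction disappears if either transitivity or rotation invariance is given up. It is thus caused by the very properties from which the cones were derived.

\section{Mathematical preliminaries}

\paragraph{Notations.} Norms and inner products are Euclidean. We write $\D^n$ for the open unit ball of $\R^n$, $\mathbb S^{n-1}$ for its boundary, $x_+=\max(x,0)$, and $\avg$ for the average over a finite set.

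\subsection{Hierarchies}

\paragraph{True pairs.} A \emph{hierarchy} is a DAG with at least one edge on a set $V$ of $N$ nodes. A pair $(u,v)$ of distinct nodes is \emph{true} if a directed path leads from $u$ to $v$. A true pair is a \emph{basic edge} if no such path has more than one edge. The \emph{depth} is the largest number of nodes on a directed path. The \emph{degree} is the largest number of true pairs containing a given node.

\paragraph{Scores.} An embedding \emph{accepts} certain pairs of distinct nodes. Its \emph{recall} $R$ is the fraction of true pairs that are accepted. Its \emph{precision} $P$ is the fraction of accepted pairs that are true. Its F1 score is $2PR/(P+R)$, taken to be $0$ if $R=0$.

\paragraph{Directed cuts.} The directed cut of $U\subseteq V$ is the set $U\times(V\setminus U)$. We use two results.
\begin{itemize}
\item[(C1)] Every hierarchy has a directed cut containing at least half of its true pairs \citep[Theorem~1.1]{ls}.
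\item[(C2)] For every $\varepsilon>0$ there is a DAG with at least one edge in which no directed cut contains more than a fraction $1/4+\varepsilon$ of the edges \citep{abgls}.
\end{itemize}

\subsection{Entailment cones and round models}

\paragraph{Hyperbolic cones.} For $x\in\D^n\setminus\{0\}$, let $\Xi(x,y)$ be the angle at $x$ between the outward radial direction and the hyperbolic geodesic to $y$. The cone at $x$ consists of $x$ and the points with $\Xi(x,y)\le\psi(x)$. \citet{ganea} require that $\psi(x)$ depend only on $\|x\|$ and that membership in cones be transitive. Their \emph{optimal cones} have
\[
\psi(x)=\arcsin\bigl(K(1-\|x\|^2)/\|x\|\bigr)\in(0,\pi/2]
\]
for a constant $K>0$, and are defined outside a ball around the origin.

Write $x=r\xi$ and $y=r'\xi'$ with unit vectors $\xi,\xi'$, and put
\[
t=\inp{\xi}{\xi'},\qquad \sigma=\frac{1+r^2}{2r},\qquad \sigma'=\frac{1+r'^2}{2r'} .
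\]
Note that $\sigma$ decreases to $1$ as $r$ increases to $1$. Dividing the numerator and denominator of the formula in Theorem~5 of \citet{ganea} by $2r^2r'$ gives, for $x\ne y$,
\begin{equation}\label{eq:angle}
\cos\Xi(x,y)=\frac{t\sigma-\sigma'}{\sqrt{(t\sigma-\sigma')^2+(\sigma^2-1)(1-t^2)}} .
\end{equation}
So membership depends on a few scalars attached to each point and on one inner product. Together with transitivity, this is all that our impossibility results use.

\paragraph{Round models.} A \emph{rule} is a semialgebraic condition $\Phi(\theta,\theta',t)$ on $\R^s\times\R^s\times\R$, that is, a finite Boolean combination of polynomial inequalities. A \emph{round model} with rule $\Phi$ is a space $\Theta\times\mathbb S^{n-1}$, with arbitrary $\Theta\subseteq\R^s$ and $n\ge1$, on which the relation
\[
(\theta,\xi)\preceq(\theta',\xi')\iff\Phi\bigl(\theta,\theta',\inp{\xi}{\xi'}\bigr)
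\]
is transitive. An embedding assigns a point $(\theta_v,\xi_v)$ to each node $v$, and accepts $(u,v)$ if $(\theta_u,\xi_u)\preceq(\theta_v,\xi_v)$.

By Eq.~\ref{eq:angle}, hyperbolic cones form a round model with $\theta=(\sigma,\cos\psi)$. A single rule covers all dimensions and all transitive aperture functions, because changing $\psi$ only changes $\Theta$. The Euclidean cones of \citet{ganea} are treated in the same way. Inclusion of Euclidean balls, or equivalently the causal order of Minkowski space, is a round model in which $\theta$ holds the radius and the norm of the center. For spherical caps, $\theta$ holds the cosine and sine of the radius. For hyperbolic balls, it holds the exponentials of the radius and of the distance from the center to the origin.

\paragraph{Products.} A \emph{$q$-factor embedding} consists of $q$ embeddings into round models with rule $\Phi$, each with its own $\Theta$ and $n$. It accepts a pair if all the factors do.

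From now on we fix a rule $\Phi$. \emph{Constants may depend on $\Phi$, but never on $\Theta$ or $n$.} Finitely many rules can be merged into one by adding to $\theta$ a coordinate that selects among them.

\subsection{Counting and sampling}

We need three classical theorems.
\begin{itemize}
\item[(T1)] A projection of a semialgebraic set is semialgebraic (Tarski--Seidenberg).
\item[(T2)] Any $J\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8edJ/\ell)^\ell$ sign vectors in $\{-,0,+\}^J$ \citep{warren,gj}.
\item[(T3)] Let $\mathcal Q$ be a family of subsets of a finite probability space that has at most $Z$ distinct traces on any $2M$ points, and let $M\gamma^2\ge2$. Draw $M$ independent points. With probability at least $1-4Ze^{-M\gamma^2/8}$, the empirical frequency of every $Q\in\mathcal Q$ is within $\gamma$ of its probability \citep{vc}.
\end{itemize}

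\section{Dimension Reduction for Entailment Cones}

In high dimension, inner products can be perturbed independently of one another. A cone embedding can use this freedom to store an arbitrary bipartite relation with arbitrarily small margins, so there is no hope of compressing it faithfully. But transitivity holds for the perturbed configurations too. We use this to show that if $(a,b)$ and $(b,c)$ are only \emph{nearly} accepted, then $(a,c)$ is usually accepted.

\paragraph{A scale for each node.} The meaning of ``nearly'' has to vary from node to node, since an embedding may use many different scales. We obtain the scales by sampling. Fix an embedding into one round model, disjoint nonempty node sets $A,B,C$, and an integer $k\ge1$. Draw $k$ independent uniform triples from $A\times B\times C$. Let $L$ be the linear span of the $3k$ vectors $\xi$ of the sampled nodes, and set
\[
\rho_v=\operatorname{dist}(\xi_v,L).
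\]
Call a triple $(a,b,c)$ \emph{spread} if, for each $v\in\{a,b,c\}$, the distance from $\xi_v$ to the span of the other two vectors is at least $\rho_v$.

\begin{lemma}\label{lem:spread}
A uniform triple of $A\times B\times C$, independent of the sample, is spread with probability at least $1-3/(k+1)$.
\end{lemma}
\begin{proof}See appendix~\ref{app:spread}.\end{proof}

\begin{lemma}[Robust transitivity]\label{lem:robust}
Let $(a,b,c)$ be spread. Suppose that $\Phi(\theta_a,\theta_b,t_1)$ and $\Phi(\theta_b,\theta_c,t_2)$ hold for some reals $t_1,t_2$ with
\[
|t_1-\inp{\xi_a}{\xi_b}|\le\tfrac14\rho_a\rho_b,\qquad
|t_2-\inp{\xi_b}{\xi_c}|\le\tfrac14\rho_b\rho_c .
\]
Then $(a,c)$ is accepted.
\end{lemma}
\begin{proof}See appendix~\ref{app:robust}.\end{proof}

\paragraph{Sketches.} An error proportional to $\rho_u\rho_v$ is what results from keeping the components in $L$ and projecting the remainder at random to a bounded dimension. A \emph{$k$-sketch} assigns to every node a triple $(\theta_v,\rho_v,z_v)\in\R^s\times\R\times\R^{131k}$. It \emph{admits} the pair $(u,v)$ if
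\begin{equation}\label{eq:admit}
\exists t\in\R:\qquad |t-\inp{z_u}{z_v}|\le\tfrac18\rho_u\rho_v\quad\text{and}\quad\Phi(\theta_u,\theta_v,t).
\end{equation}
A \emph{$(q,k)$-sketch} is a list of $q$ such sketches. It admits a pair if all of them do.

\begin{theorem}[Dimension reduction]\label{thm:sketch}
For every $q$-factor embedding, all disjoint nonempty node sets $A,B,C$ and every $k\ge1$, there is a random $(q,k)$-sketch with the following properties.
\begin{enumerate}
\item[(i)] Each accepted pair is admitted with probability at least $1-q/k$.
\item[(ii)] Let $(a,b,c)$ be uniform in $A\times B\times C$ and independent of the sketch. The probability that $(a,b)$ and $(b,c)$ are admitted while $(a,c)$ is not accepted is at most $5q/k$.
\end{enumerate}
\end{theorem}
\begin{proof}See appendix~\ref{app:sketch}.\end{proof}

Random projection goes back to \citet{jl}, and \citet{bbv} combined it with projection onto the span of a sample in order to compress classifiers with a large margin. Theorem~\ref{thm:sketch} assumes no margin. Lemma~\ref{lem:robust} takes the place of that assumption.

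\section{Capacity of entailment cones}

\subsection{Random hierarchies}

Let $H$ be a DAG, which we call the \emph{template}, and let $w\ge\Delta\ge2$ be integers. The \emph{random blow-up} of $H$ has a layer $V_i$ of $w$ nodes for each node $i$ of $H$. For each template edge $i\to j$, independently, we draw a list of $M=w\Delta$ independent uniform pairs from $V_i\times V_j$, conditioned on every node of $V_i\cup V_j$ occurring exactly $\Delta$ times. This is the usual random regular bipartite multigraph. We call these pairs \emph{arcs} and count them with multiplicity.

Given $q\ge1$ and $0<\gamma\le1/2$, put $k=\lceil q/\gamma\rceil$. A \emph{test set} for the template edge $i\to j$ is either a rectangle $S\times S'\subseteq V_i\times V_j$, or the set of pairs of such a rectangle that are admitted by some $(q,k)$-sketch. The blow-up is \emph{$(q,\gamma)$-typical} if, for each template edge and each of its test sets $Q$, the fraction of its arcs lying in $Q$ is within $\gamma$ of $|Q|/w^2$.

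Sketches have few parameters, so they can be counted as \citet{as} counted containment orders. This gives the next lemma.

\begin{lemma}\label{lem:typical}
There is a constant $\kappa_0=\kappa_0(\Phi)$ such that, if
\begin{equation}\label{eq:degree}
\Delta/\log\Delta\ \ge\ \kappa_0\,q^2/\gamma^3,
\end{equation}
then the random blow-up of a template with $e_H$ edges is $(q,\gamma)$-typical with probability at least $1-4e_He^{-w}$.
\end{lemma}
\begin{proof}See appendix~\ref{app:typical}.\end{proof}

Consider the layers $A,B,C$ of a directed path with two edges in the template. Given an embedding and $b\in B$, let $p(b)$ be the accepted fraction of the $\Delta$ arcs from $A$ to $b$, and $p'(b)$ the accepted fraction of the $\Delta$ arcs from $b$ to $C$. Let $\delta(A,C)$ be the accepted fraction of \emph{all} $w^2$ pairs in $A\times C$.

\begin{theorem}[Two-step inequality]\label{thm:twostep}
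Every $q$-factor embedding of a $(q,\gamma)$-typical blow-up satisfies
\[
\delta(A,C)\ \ge\ \avg_{b\in B}\,p(b)p'(b)-9\gamma .
\]
\end{theorem}
\begin{proof}See appendix~\ref{app:twostep}.\end{proof}

The average is the probability that both steps of a random path $a\to b\to c$ are accepted. Up to an error of $9\gamma$, the embedding is therefore at least as likely to accept two independently chosen nodes of $A$ and $C$ as it is to carry out a correct two-step inference.

\subsection{The threshold at one half}

We can now state the main result.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Every hierarchy on $N$ nodes has an embedding by optimal hyperbolic cones in $\D^N$ with precision $1$ and recall at least $1/2$.
\item[(b)] For every $\varepsilon\in(0,1/2)$ there is $\kappa=\kappa(\varepsilon,\Phi)$ such that, for all $N\ge3$ and $q\ge1$, some hierarchy with $N$ nodes, depth three and degree at most $\kappa q^4\log^2(2q)$ has the following property. Every $q$-factor embedding, in any dimensions, satisfies
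\[
R\ \ge\ \tfrac12+\varepsilon\quad\Longrightarrow\quad P\ \le\ \frac{\kappa\,q^6\log^3(2q)}{N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See appendix~\ref{app:main}.\end{proof}

For fixed $q$, a precision of order $1/N$ is what one gets from the trivial embedding. Indeed, placing the nodes in topological order along one ray gives recall $1$, and precision at least $1/N$ whenever there are at least $N/2$ true pairs.

\begin{corollary}\label{cor:f1}
For hyperbolic entailment cones, and for products of any fixed number of them,
\[
\inf_{\text{hierarchies}}\ \ \sup_{\text{dimensions, apertures, embeddings}}\ \mathrm{F1}\ =\ \frac23 .
\]
The infimum is unchanged if only hierarchies of depth three are allowed.
\end{corollary}
\begin{proof}
Part (a) gives $\mathrm{F1}\ge2/3$. On the hierarchies of part (b), either $R<1/2+\varepsilon$ and $\mathrm{F1}\le2R/(1+R)\le2/3+\varepsilon$, or $\mathrm{F1}\le2P$, which tends to $0$ as $N\to\infty$.
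\end{proof}

\begin{corollary}
Representing every depth-three hierarchy on $N$ nodes exactly requires $\Omega(N^{1/6}/\sqrt{\log N})$ factors, whatever their dimensions.
\end{corollary}
\begin{proof}
Take $\varepsilon=1/4$ and $P=R=1$ in part (b).
\end{proof}

Boolean lattices can force only $O(\log N)$ factors, since they are products of $\log_2N$ chains.

\section{Consequences for learning}

\paragraph{Fitting the basic edges.} \citet{ganea} always include the basic edges in the training set, and penalize a positive pair by the energy $E(u,v)=(\Xi(u,v)-\psi(u))_+$. This energy vanishes exactly on accepted pairs. If we count only basic edges, the threshold drops to one quarter.

\begin{theorem}\label{thm:basic}
Every hierarchy has an embedding by optimal hyperbolic cones that has precision $1$ and accepts at least $1/4$ of the basic edges. For all $\varepsilon\in(0,1/2)$ and $q\ge1$, there are arbitrarily large hierarchies of degree $O_{\varepsilon,q}(1)$ on which every $q$-factor embedding that accepts at least a fraction $1/4+\varepsilon$ of the basic edges has precision $O_{\varepsilon,q}(1/N)$.
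\end{theorem}
\begin{proof}See appendix~\ref{app:basic}.\end{proof}

\paragraph{Link prediction.} In their evaluation, a positive example is a uniformly random true pair that is not basic. A \emph{corrupted pair} is obtained from it by replacing one end with a random node, chosen uniformly among those that give a false pair. Each end is replaced five times, so there are ten negatives per positive. The classifier that always answers ``yes'' has F1 score $1/6$.

\begin{theorem}\label{thm:link}
For all $\varepsilon\in(0,1/2)$ and $q\ge1$, there are arbitrarily large hierarchies of degree $O_{\varepsilon,q}(1)$ on which every $q$-factor embedding that accepts all basic edges accepts a corrupted pair with probability at least $1-\varepsilon$. Its link prediction F1 score, computed from expected counts, is at most $1/(6-5\varepsilon)$.
\end{theorem}
\begin{proof}See appendix~\ref{app:link}.\end{proof}

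In practice one predicts an edge when $E(u,v)\le\tau$, for a tuned threshold $\tau\ge0$. Theorem~\ref{thm:link} holds for every such threshold, because recall is already $1$ at $\tau=0$ and raising $\tau$ can only add false positives.

\paragraph{Without rotation invariance.} A poset in which every element is comparable to at most $d$ others embeds exactly in the coordinatewise order of $\R^n$ with $n=O(d\log^2d)$ \citep{fk}. For fixed $\varepsilon$ and $q$, order embeddings therefore reach F1 score $1$ on all the hierarchies above, in a dimension independent of $N$.

\paragraph{Without transitivity.} Theorems~\ref{thm:main} and~\ref{thm:basic} concern the partial order defined by the cones, which is the case $\tau=0$. For $\tau>0$ the predicted relation is still rotation invariant, but it need not be transitive. Any positive tolerance removes the obstruction.

\begin{theorem}\label{thm:tolerance}
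Let $0<\tau<\pi/2$ and let $E$ be the energy of the optimal hyperbolic cones. The nodes of any hierarchy can be placed in $\D^{N+1}$ so that, for distinct $u$ and $v$, we have $E(u,v)\le\tau$ if and only if $(u,v)$ is true.
\end{theorem}
\begin{proof}See appendix~\ref{app:tolerance}.\end{proof}

The construction stores every true pair separately and infers none from the others. By Theorem~\ref{thm:link}, such a placement cannot in general have zero energy on the basic edges.

\section{Conclusion}

We have determined the worst-case capacity of entailment cones of unrestricted dimension. It is one half of the true pairs and one quarter of the basic edges. Both values are attained by flattening the hierarchy to two levels, which makes no use of transitivity. The hard hierarchies are sparse and have extensive multiple inheritance, so there is no conflict with the success of cones on tree-like data. Our constants are large, and we have not tried to optimize the exponent $1/6$. It would be interesting to find the true number of factors needed, and to learn how many parents per node suffice for the effect to be visible in practice.

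\appendix

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
\begin{proof}
Let $(a_i,b_i,c_i)$, $1\le i\le k$, be the sample, and let $(a_0,b_0,c_0)$ be the new triple. For $0\le i\le k$ put
\[
d_i=\operatorname{dist}\bigl(\xi_{a_0},\operatorname{span}(\xi_{b_i},\xi_{c_i})\bigr).
\]
Given $a_0$, these $k+1$ numbers are independent and identically distributed. Hence $d_0$ is strictly smaller than all the others with probability at most $1/(k+1)$. Otherwise $d_0\ge d_i$ for some $i\ge1$, and $d_i\ge\rho_{a_0}$ because $\xi_{b_i},\xi_{c_i}\in L$. The same argument applies to $b_0$ and to $c_0$, and a union bound finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
\begin{proof}
Let $G$ be the Gram matrix of $\xi_a,\xi_b,\xi_c$. Let $G'$ be the symmetric matrix obtained from $G$ by replacing the $ab$ entries with $t_1$ and the $bc$ entries with $t_2$. For $\lambda=(\lambda_a,\lambda_b,\lambda_c)\in\R^3$ put $\mu=\max_v|\lambda_v|\rho_v$. Since the triple is spread,
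\[
\lambda^\top G\lambda=\|\lambda_a\xi_a+\lambda_b\xi_b+\lambda_c\xi_c\|^2\ \ge\ \mu^2 .
\]
On the other hand,
\[
|\lambda^\top(G'-G)\lambda|\ \le\ \tfrac12|\lambda_a\lambda_b|\rho_a\rho_b+\tfrac12|\lambda_b\lambda_c|\rho_b\rho_c\ \le\ \mu^2 .
\]
Thus $0\le\lambda^\top G'\lambda\le2\lambda^\top G\lambda$ for all $\lambda$. So $G'$ is positive semidefinite and $\ker G\subseteq\ker G'$, which gives $\operatorname{rank}G'\le\operatorname{rank}G\le n$. Its diagonal entries are $1$, so it is the Gram matrix of unit vectors $\xi'_a,\xi'_b,\xi'_c\in\R^n$.

By hypothesis, $(\theta_a,\xi'_a)\preceq(\theta_b,\xi'_b)\preceq(\theta_c,\xi'_c)$. These are points of the model, so transitivity gives $\Phi(\theta_a,\theta_c,\inp{\xi'_a}{\xi'_c})$. The $ac$ entry was not changed, so $\inp{\xi'_a}{\xi'_c}=\inp{\xi_a}{\xi_c}$ and $(a,c)$ is accepted.
\end{proof}

\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}
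\begin{proof}
It suffices to treat $q=1$. For general $q$, sketch each factor separately and take a union bound.

Keep the parameters $\theta_v$, and draw $L$ and $\rho_v$ as in Lemma~\ref{lem:spread}. Write $\xi_v=\xi_v^L+\xi_v^\perp$ with $\xi_v^L\in L$ and $\xi_v^\perp\perp L$, so that $\|\xi_v^\perp\|=\rho_v$. Independently, let $\Pi$ be a $128k\times n$ matrix of independent centered Gaussians of variance $1/(128k)$. Identify $L$ isometrically with a subspace of $\R^{3k}$ and set
\[
z_v=(\xi_v^L,\ \Pi\xi_v^\perp)\in\R^{131k}.
\]
For fixed $L,u,v$, the variable $\inp{z_u}{z_v}$ has mean $\inp{\xi_u}{\xi_v}$ and variance
\[
\frac{\rho_u^2\rho_v^2+\inp{\xi_u^\perp}{\xi_v^\perp}^2}{128k}\ \le\ \frac{\rho_u^2\rho_v^2}{64k}.
\]
By Chebyshev's inequality, with probability at least $1-1/k$,
\begin{equation}\label{eq:accurate}
|\inp{z_u}{z_v}-\inp{\xi_u}{\xi_v}|\ \le\ \tfrac18\rho_u\rho_v .
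\end{equation}
(If $\rho_u\rho_v=0$, this always holds.)

If $(u,v)$ is accepted and Eq.~\ref{eq:accurate} holds, then $t=\inp{\xi_u}{\xi_v}$ satisfies Eq.~\ref{eq:admit}. This proves (i).

For (ii), except with probability $3/(k+1)+2/k\le5/k$, the triple $(a,b,c)$ is spread and Eq.~\ref{eq:accurate} holds for both $(a,b)$ and $(b,c)$. If these two pairs are admitted, then the values of $t$ given by Eq.~\ref{eq:admit} satisfy the hypotheses of Lemma~\ref{lem:robust}, by the triangle inequality. Hence $(a,c)$ is accepted.
\end{proof}

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}
\begin{proof}
Fix a template edge $i\to j$. By (T1), the condition
\[
\exists t:\quad |t-y|\le\eta\ \text{ and }\ \Phi(\theta,\theta',t)
\]
on $(\theta,\theta',y,\eta)$ is determined by the signs of $c_0$ polynomials of degree at most $c_0$, for some $c_0=c_0(\Phi)\ge1$. Substitute $y=\inp{z_u}{z_v}$ and $\eta=\rho_u\rho_v/8$, and encode membership in $S$ or $S'$ by the sign of one more variable per node. A test set defined by a sketch is then described by
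\[
\ell=2w\bigl(q(131k+s+1)+1\bigr)=O(wq^2/\gamma)
\]
real variables. Whether it contains a given pair is determined by the signs of $c_0q+2$ polynomials of degree at most $2c_0$ in these variables.

Any $2M$ pairs involve at most $2w\Delta(c_0q+2)\le(c_0+2)\Delta\ell$ polynomials. Apply (T2) with $J=(c_0+2)\Delta\ell$, and add the at most $4^w$ rectangles. The number of traces of test sets on $2M$ pairs is at most
\[
Z=\bigl(16e\,c_0(c_0+2)\Delta\bigr)^\ell+4^w=\exp\bigl(O(wq^2\gamma^{-1}\log\Delta)\bigr).
\]
For $\kappa_0$ large, Eq.~\ref{eq:degree} gives $M\gamma^2\ge2$. By (T3), before conditioning on regularity, some test set deviates by more than $\gamma$ with probability at most $4Ze^{-w\Delta\gamma^2/8}$.

Before conditioning, the degree sequences of $V_i$ and $V_j$ are independent multinomial vectors. Each takes at most $\binom{M+w}{w}\le(e(\Delta+1))^w$ values, and the constant sequence is the most likely of them. So regularity has probability at least $(e(\Delta+1))^{-2w}$. After conditioning, the failure probability is therefore at most
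\[
4\exp\Bigl(w\bigl(O(q^2\gamma^{-1}\log\Delta)-\Delta\gamma^2/8\bigr)\Bigr).
\]
The implied constant depends only on $\Phi$. For $\kappa_0$ large, Eq.~\ref{eq:degree} makes this at most $4e^{-w}$. Now sum over the template edges.
\end{proof}

\section{Proof of Theorem~\ref{thm:twostep}}\label{app:twostep}
\begin{proof}
Take the random sketch of Theorem~\ref{thm:sketch} with $k=\lceil q/\gamma\rceil$, so that $q/k\le\gamma$. For $b\in B$, let $g(b)$ be the admitted fraction of the $\Delta$ arcs from $A$ to $b$, and let $f(b)$ be the admitted fraction of all $w$ pairs in $A\times\{b\}$. Define $g'(b)$ and $f'(b)$ in the same way for pairs from $b$ to $C$.

The quantity $(p(b)-g(b))_+$ is at most the fraction of arcs from $A$ to $b$ that are accepted but not admitted. So property (i) gives $\mathbb E\avg(p-g)_+\le\gamma$.

For any outcome of the sketch, the admitted pairs in $A\times\{b:g(b)>f(b)\}$ form a test set. So typicality gives $\avg(g-f)_+\le\gamma$. Combining the two bounds, and arguing in the same way between $B$ and $C$, we get
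\[
\mathbb E\avg(p-f)_+\le2\gamma,\qquad \mathbb E\avg(p'-f')_+\le2\gamma .
\]
All these functions take values in $[0,1]$, so $pp'\le ff'+(p-f)_++(p'-f')_+$. Finally, $\mathbb E\avg ff'$ is the probability that $(a,b)$ and $(b,c)$ are both admitted, for a uniform triple independent of the sketch. By property (ii), it is at most $\delta(A,C)+5\gamma$. Hence $\avg pp'\le\delta(A,C)+9\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that any two-level relation can be represented. This is a standard perturbation of a regular simplex.

\begin{lemma}\label{lem:cut}
For every $U\subseteq V$ and $Q\subseteq U\times(V\setminus U)$, some embedding by optimal hyperbolic cones in $\D^N$ accepts exactly the pairs of $Q$.
\end{lemma}
\begin{proof}
Fix norms $r<r'$ at which the cones are defined. Give norm $r$ to the nodes of $U$ and norm $r'$ to the others. Since $\psi\le\pi/2$, acceptance requires the numerator in Eq.~\ref{eq:angle} to be nonnegative. So if all directions are distinct, only pairs of $U\times(V\setminus U)$ can be accepted.

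Whether such a pair is accepted depends only on $t$. It is rejected at $t=0$. It is accepted for all $t$ near $1$, since $\Xi\to0$ as $t\to1$ and $\psi>0$. Hence some $t_0\in[0,1)$ has accepted values $t_+$ and rejected values $t_-$ arbitrarily close to it.

The $N\times N$ matrix with unit diagonal and all other entries $t_0$ is positive definite. For $(u,v)\in U\times(V\setminus U)$, replace the $uv$ and $vu$ entries by $t_+$ if $(u,v)\in Q$, and by $t_-$ otherwise. If $t_\pm$ are close enough to $t_0$, the matrix remains positive definite. It is then the Gram matrix of $N$ distinct unit vectors in $\R^N$, which we take as the directions.
\end{proof}

\begin{proof}[Proof of part (a)]
Apply Lemma~\ref{lem:cut} to the true pairs in the directed cut given by (C1).
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\gamma=\varepsilon/27$ and let $\Delta\ge2$ be the least integer satisfying Eq.~\ref{eq:degree}, so that $\Delta=O_\varepsilon(q^2\log(2q))$. Put
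\[
m=\lceil3\Delta/\varepsilon\rceil,\qquad w=\lfloor N/(m+2)\rfloor .
\]
If $w<6\Delta/\varepsilon$, then $N=O_\varepsilon(\Delta^2)$ and the claimed bound on $P$ exceeds $1$ for large $\kappa$. In that case a path on three nodes together with isolated nodes will do. So assume $w\ge6\Delta/\varepsilon$. In particular $w\ge24$.

\emph{The hierarchy.} Take the random blow-up of the path on three nodes, with layers $A,B,C$. Two given arcs of the same template edge coincide with probability $((\Delta-1)/(M-1))^2\le w^{-2}$. So the expected total number of coinciding pairs of arcs is at most $\Delta^2$, and with probability at least $1/2$ there are at most $2\Delta^2$ of them. By Lemma~\ref{lem:typical}, we can fix an outcome that is $(q,\gamma)$-typical and has at least $2w\Delta-2\Delta^2$ distinct arcs.

Replace $B$ by $m$ copies of itself, each joined to $A$ and $C$ exactly as $B$ was. Add isolated nodes to reach $N$ nodes. This hierarchy has depth three and degree at most $m\Delta+\Delta^2=O_\varepsilon(\Delta^2)$. At most $w\Delta^2$ of its true pairs lie in $A\times C$. The total number $T$ of true pairs therefore satisfies
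\begin{equation}\label{eq:T}
2mw\Delta\,(1-\Delta/w)\ \le\ T\ \le\ 2mw\Delta+w\Delta^2\ \le\ 3mw\Delta .
\end{equation}

\emph{The bound.} Consider any $q$-factor embedding, and write $\delta=\delta(A,C)$. Its restriction to $A$, $C$ and any one copy of $B$ is an embedding of the typical blow-up. Since $p+p'\le1+pp'$, Theorem~\ref{thm:twostep} gives $\avg(p+p')\le1+\delta+9\gamma$ on each copy. Counting accepted true pairs, we obtain
\[
RT\ \le\ mw\Delta\,(1+\delta+9\gamma)+w\Delta^2 .
\]
Using the lower bound in Eq.~\ref{eq:T} and $R\le1$,
\[
\delta\ \ge\ 2R-1-\frac{2\Delta}{w}-9\gamma-\frac{\Delta}{m}\ \ge\ 2R-1-\varepsilon .
\]
If $R\ge1/2+\varepsilon$, then $\delta\ge\varepsilon$, so at least $\varepsilon w^2$ pairs are accepted. As $w\ge N/(2(m+2))$,
\[
P\ \le\ \frac{3mw\Delta}{\varepsilon w^2}\ \le\ \frac{6m(m+2)\Delta}{\varepsilon N}\ =\ O_\varepsilon\!\left(\frac{q^6\log^3(2q)}{N}\right).\qedhere
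\]
\end{proof}

\section{Proof of Theorem~\ref{thm:basic}}\label{app:basic}

This proof and the next use the standard fact that random regular graphs have few short cycles. Cycles are taken in the underlying undirected multigraph, so a repeated arc gives a cycle of length two.

\begin{lemma}\label{lem:cycles}
Fix a template with $h$ nodes, and $q,\gamma,\Delta$ satisfying Eq.~\ref{eq:degree}. For all large $w$, there is a $(q,\gamma)$-typical blow-up with at most $\sqrt w$ cycles of length at most $2h$.
\end{lemma}
\begin{proof}
A cycle of length $j\le2h$ is specified by $j$ nodes and $j$ positions in the lists of arcs, in $O(w^{2j})$ ways. The arcs in these positions have the prescribed ends with probability at most $(\Delta/(M-j))^{2j}=O(w^{-2j})$. So the expected number of such cycles is $O(1)$. Now use Markov's inequality and Lemma~\ref{lem:typical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
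The directed cut of a uniformly random $U$ contains each basic edge with probability $1/4$. So some directed cut contains at least a quarter of them, and Lemma~\ref{lem:cut} gives the first statement.

For the second, use (C2) to choose a template $H$, with $h$ nodes, in which no directed cut contains more than a fraction $1/4+\varepsilon/4$ of the edges. Put $\beta=\varepsilon/8$ and $\gamma=\beta^3/(10h^2)$. Choose $\Delta$ satisfying Eq.~\ref{eq:degree}, and take the blow-up from Lemma~\ref{lem:cycles}. Its degree is bounded independently of $w$, so it has $O(w)$ true pairs. It thus suffices to show that, for large $w$, an embedding that accepts at most $\gamma w^2$ pairs in total accepts less than a fraction $1/4+\varepsilon$ of the basic edges.

Let $S^{\rm out}$ be the set of nodes $v$ such that, for some template edge leaving the layer of $v$, more than $\beta\Delta$ of the corresponding arcs at $v$ are accepted. Define $S^{\rm in}$ in the same way with entering template edges. By Theorem~\ref{thm:twostep}, $\avg pp'\le10\gamma$ for every template path with two edges. Each layer is the middle of at most $h^2$ such paths. By Markov's inequality, $S^{\rm in}\cap S^{\rm out}$ contains at most a fraction $10\gamma h^2/\beta^2=\beta$ of each layer.

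Let $\pi_i=|S^{\rm out}\cap V_i|/w$. An accepted arc $(u,v)$ of the template edge $i\to j$ belongs to at least one of four classes:
\begin{enumerate}
\item $u\notin S^{\rm out}$;
\item $v\notin S^{\rm in}$;
\item $v\in S^{\rm in}\cap S^{\rm out}$;
\item $u\in S^{\rm out}$ and $v\notin S^{\rm out}$.
\end{enumerate}
Each of the first three classes contains at most $\beta M$ accepted arcs. The fourth is a rectangle, so it contains at most $(\pi_i(1-\pi_j)+\gamma)M$ arcs.

The average of $\pi_i(1-\pi_j)$ over the template edges is the expected fraction of edges in the directed cut of a random set that contains each $i$ independently with probability $\pi_i$. It is therefore at most $1/4+\varepsilon/4$. So the accepted fraction of all arcs is at most $1/4+\varepsilon/4+4\beta=1/4+3\varepsilon/4$.

Every basic edge is an arc. An arc that is repeated or is not basic lies on a cycle of length at most $h$, so there are only $o(w)$ such arcs. The accepted fraction of basic edges is thus at most $1/4+3\varepsilon/4+o(1)$.
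\end{proof}

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}
\begin{proof}
Let the template be the path $1\to2\to\dots\to h$ with $h=\lceil8/\varepsilon\rceil$. Put $\gamma=\varepsilon/36$, choose $\Delta\ge4h^2/\varepsilon$ satisfying Eq.~\ref{eq:degree}, and take the blow-up from Lemma~\ref{lem:cycles} with $w\to\infty$. Its degree is bounded, and its basic edges are its arcs. Suppose that all of them are accepted.

Theorem~\ref{thm:twostep} gives $\delta(V_i,V_{i+2})\ge1-9\gamma$. For $i<j<h$, take a uniform $u\in V_i$ and an independent uniform arc $(v,v')$ from $V_j$ to $V_{j+1}$. Each of $v$ and $v'$ is uniform in its layer, and if $(u,v)$ is accepted then so is $(u,v')$. Hence $\delta(V_i,V_{j+1})\ge\delta(V_i,V_j)$, and so
\[
\delta(V_i,V_j)\ \ge\ 1-9\gamma\qquad\text{whenever }j\ge i+2 .
\]
A uniform pair from $V_1\times V$, or from $V\times V_h$, thus fails to be accepted with probability at most $2/h+9\gamma\le\varepsilon/2$.

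We now compare corrupted pairs with these uniform pairs. Two different directed paths with the same ends contain a cycle of length at most $2h$. So all but $o(w)$ nodes of $V_1$ have exactly $\Delta^{h-1}$ descendants in $V_h$. There are therefore $(1-o(1))w\Delta^{h-1}$ true pairs in $V_1\times V_h$, none of them basic, and at most $h^2w\Delta^{h-2}$ other true pairs. A positive example lies outside $V_1\times V_h$ with probability at most $h^2/\Delta+o(1)\le\varepsilon/4+o(1)$.

Condition on its lying in $V_1\times V_h$. No node belongs to more than $\Delta^{h-1}$ of these pairs, so the law of each end is at most $1+o(1)$ times the uniform law on its layer. The replacement node is uniform on all but $O(1)$ nodes of $V$. Hence the law of the corrupted pair is at most $1+o(1)$ times the uniform law on $V_1\times V$ or on $V\times V_h$, according to which end is replaced. Altogether, a corrupted pair is rejected with probability at most $3\varepsilon/4+o(1)$, which is at most $\varepsilon$ for large $w$.

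By transitivity, every positive example is accepted. With ten negatives per positive, the F1 score is at most $2/(2+10(1-\varepsilon))=1/(6-5\varepsilon)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tolerance}}\label{app:tolerance}
\begin{proof}
We only use norms $r$ so close to $1$ that $\omega=\psi+\tau$ lies in $[\tau,\pi/2)$. Define
\[
F_r(t)=\sigma t-\cot\omega\,\sqrt{(\sigma^2-1)(1-t^2)} .
\]
The condition $E(x,y)\le\tau$ means $\Xi\le\omega$, that is, $\cos\Xi\ge\cot\omega\sin\Xi$. By Eq.~\ref{eq:angle}, this is equivalent to $F_r(t)\ge\sigma'$.

On $[0,1]$ the function $F_r$ increases with slope at least $1$, from $F_r(0)<0$ to $F_r(1)=\sigma>1$. Let $\alpha=\alpha(r)\in(0,\pi/2)$ solve $F_r(\cos\alpha)=1$. Then $\cos\alpha\ge1/\sigma$, so $\alpha\to0$ as $r\to1$. Rearranging the equation and using $\cot\omega\le\cot\tau$ gives
\begin{equation}\label{eq:small}
\frac{\sigma-1}{\sin\alpha}=\sigma\tan\frac\alpha2+\cot\omega\,\sqrt{\sigma^2-1}\ \longrightarrow\ 0\qquad(r\to1).
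\end{equation}

Number the nodes $1,\dots,N$ so that every true pair $(i,j)$ has $i<j$. Choose unit vectors $\nu_0,\dots,\nu_N\in\R^{N+1}$ such that $\nu_0$ is orthogonal to the others and, for $1\le i<j$, the product $\inp{\nu_i}{\nu_j}$ is $+1/N$ if $(i,j)$ is true and $-1/N$ otherwise. They exist because the prescribed Gram matrix is diagonally dominant. Place node $j$ at
\[
x_j=r_j\,(\cos\alpha_j\,\nu_0+\sin\alpha_j\,\nu_j),\qquad\alpha_j=\alpha(r_j),
\]
where $r_1<r_2<\dots<r_N$ are chosen one after another as follows.

Suppose $r_1,\dots,r_{j-1}$ are fixed, and let $r_j\to1$. For $i<j$, the inner product of the directions of $x_i$ and $x_j$ is
\[
t_{ij}=\cos\alpha_i\cos\alpha_j\pm\frac{\sin\alpha_i\sin\alpha_j}{N}
=\cos\alpha_i\pm(1+o(1))\frac{\sin\alpha_i\sin\alpha_j}{N},
\]
with the plus sign exactly when $(i,j)$ is true. By Eq.~\ref{eq:small}, $\sigma_j=1+o(\sin\alpha_j)$. Recall that $F_{r_i}(\cos\alpha_i)=1$ and that $F_{r_i}$ has slope at least $1$. So for $r_j$ close enough to $1$, and all $i<j$, we have $F_{r_i}(t_{ij})\ge\sigma_j$ exactly when $(i,j)$ is true. Fix such an $r_j$. The reverse pair $(j,i)$ is never predicted, because $F_{r_j}(t_{ij})\le\sigma_j<\sigma_i$.
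\end{proof}

\end{document}
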